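# Low-rank solution of parabolic delay Lyapunov equations: sharp rank asymptotics and a grid-independent algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Lyapunov equations from parabolic problems are tractable because their solutions have low numerical rank. We determine how this property changes in the presence of delays. We consider uniformly stable systems of arbitrary dimension and stiffness, with a sectorial delay-free part, delayed terms of lower order, and a cost matrix of fixed rank. Let $L=\log(1/\varepsilon)$. For one delay, or commensurate delays, the worst-case $\varepsilon$-rank of the delay Lyapunov matrix $U(0)$ is asymptotic to an explicit constant times $L^2\log L$. If the delays span a space of dimension $r\ge2$ over $\mathbb Q$, it is asymptotically at most an explicit constant times $L^{r+1}/(\log L)^{r-1}$. This constant is attained under a Diophantine condition that holds for almost all delays. We also give an algorithm which, in exact arithmetic, computes $U(t)$ in factored form with error at most $\varepsilon$ for all $t$. It uses $O(L)$ factorizations of size $n$, and a number of linear solves of the same order as the rank bound. Neither count depends on $n$ or on the stiffness.

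## 1. Introduction

Consider a linear system with $m$ distinct delays $\tau_1,\dots,\tau_m>0$,

$$
\dot x(t)=A_0x(t)+\sum_{j=1}^mA_jx(t-\tau_j)+Bu(t),\qquad y(t)=Cx(t), \tag{1}
$$

where $A_j\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$. If (1) is exponentially stable, there is a unique continuous function $U$ that solves the delay Lyapunov equation

$$
\begin{aligned}
U'(t)&=U(t)A_0+\textstyle\sum_jU(t-\tau_j)A_j,\qquad t>0,\\
U(-t)&=U(t)^T,\\
-C^TC&=U(0)A_0+A_0^TU(0)+\textstyle\sum_j\big(U(\tau_j)^TA_j+A_j^TU(\tau_j)\big).
\end{aligned} \tag{2}
$$

This function is used to construct Lyapunov–Krasovskii functionals [10]. The matrix $U(0)$ gives the $\mathcal H_2$-norm [9] and serves as a Gramian in model reduction [7]. We are interested in discretized partial delay-differential equations (PDDEs), for which $p$ is fixed while $n$ and $\|A_0\|$ grow under grid refinement.

Direct methods for (2) work with $n^2$ or more unknowns and cost $O(n^6)$ operations. For one delay, Jarlebring and Poloni [8] reached $n\approx1000$ with a Krylov method preconditioned by the delay-free problem. They observed grid-independent iteration counts on a wave equation. They also pointed to three remaining difficulties: very negative eigenvalues of $A_0$, the use of sparsity, and multiple delays.

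Michiels and Zhou [12] later gave a low-rank Krylov method for arbitrary delays. Its observed error after $k$ steps is $O(k^{-2})$ for $U$ and $O(k^{-3})$ for the $\mathcal H_2$-norm. Provoost and Michiels [16] report much faster convergence of the $\mathcal H_2$-norm for one delay, at a cost cubic in $n$. Reis [17] develops a convergent ADI iteration on the space of histories. To our knowledge, none of these methods has an error bound that is uniform in the spatial grid. The need for low-rank solvers for Gramians of structured systems is also noted in [3]; see [4] for such Gramians.

The delay-free case is much better understood. Low-rank methods there rest on eigenvalue decay bounds [1, 2, 15]. For parabolic problems the $k$th eigenvalue is $O(e^{-c\sqrt k})$, even in infinite dimensions [6, 14]. The $\varepsilon$-rank is therefore $O(L^2)$, where $L=\log(1/\varepsilon)$. These results use analyticity of the semigroup. They do not apply to (1), whose fundamental solution is in general singular at the sums of the delays.

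We develop the corresponding theory for (2). The systems considered have a sectorial $A_0$, delayed terms of lower order than $A_0$, and a uniform stability bound (Definition 1). Let $r$ be the dimension of the rational span of the delays, and put

$$
\psi_1(L)=L^2\log L,\qquad \psi_r(L)=\frac{L^{r+1}}{(\log L)^{r-1}}\quad(r\ge2).
$$

We obtain the following results.

* Equation (2) can be solved to accuracy $\varepsilon$, for all $t$, with $O(\psi_r(L))$ linear solves of size $n$ (Theorem 4). The delayed terms need not be small.
* The largest $\varepsilon$-rank of $U(0)$ in the class is at most $(\kappa+o(1))\,p\,\psi_r(L)$, with an explicit $\kappa$. Equality holds for commensurate delays, for delays with algebraic ratios, and for almost all delays (Theorem 5). For these delays the algorithm has optimal order among low-rank methods.
* If the delayed terms have the same order as $A_0$, with relative bound below one, the corresponding order is $L^{r+2}$ (Theorem 7).

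For instance, for one delay, a symmetric $A_0$ and a delayed term of order zero, the worst-case rank is asymptotic to

$$
\frac{p}{4\pi^2}\,L^2\log L .
$$

Thus the uniform bound $e^{-c\sqrt k}$ fails as soon as one delay is present, but the rank bound grows only by a factor of order $\log\log(1/\varepsilon)$.

Several ingredients have precedents. The delay-free problem is the preconditioner in [8]; we expand around it, but only at high frequencies. The coefficients of this expansion resemble the moments of parametric model reduction [5]. Exponentially clustered nodes go back to Newman [13], and their tapering is discussed in [19]. The Gramians in our lower bound are variants of the Cauchy matrices in [1].

Section 2 contains the expansion, Section 3 the algorithm and Section 4 the rank theorems. Section 5 verifies the assumptions for a PDDE. Three technical lemmas are proved in the appendix.

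We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_+=\max(x,0)$. For a function on the imaginary axis, $\|F\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|F(i\omega)\|^2d\omega$. The $\varepsilon$-rank of a matrix is the number of its singular values greater than $\varepsilon$. Constants $c$ may change from line to line. They, and the symbols $O$ and $o$, may depend on $p$, the delays, the parameters of the class and fixed auxiliary parameters. They never depend on $n$ or on the individual system.

## 2. Reformulation in the frequency domain

Let

$$
\Phi(s)=(sI-A_0)^{-1},\qquad \Delta(s)=sI-A_0-\sum_je^{-s\tau_j}A_j,\qquad G(s)=C\Delta(s)^{-1}.
$$

The time-domain integral for $U$ in [10] and Parseval's identity give

$$
U(t)=\frac1{2\pi}\int_{\mathbb R}G(i\omega)^*G(i\omega)e^{i\omega t}\,d\omega . \tag{3}
$$

**Definition 1 (Parabolic class).** Let $0<\theta\le\pi/2$, $0<\alpha\le1$, $1/2<\gamma\le1$ and $M\ge1$. For fixed delays and fixed $p$, the class $\mathcal P=\mathcal P(\theta,\alpha,\gamma,M)$ consists of all systems (1), of any dimension, with the following properties.

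* **(P1)** The field of values of $A_0-MI$ lies in $S_\theta=\{-\rho e^{i\phi}:\rho\ge0,\ |\phi|\le\pi/2-\theta\}$.
* **(P2)** For real $\omega\ge2M$ and $1\le j\le m$, we have $\|A_j\Phi(\omega)\|\le M\omega^{-\alpha}$ and $\|C\Phi(\omega)\|\le M\omega^{-\gamma}$.
* **(P3)** For $\operatorname{Re}s\ge0$, the matrix $\Delta(s)$ is invertible and $\|\Delta(s)^{-1}\|\le M$.

A symmetric negative semidefinite $A_0$ satisfies (P1) with $\theta=\pi/2$. Uniformly bounded $A_j$ and $C$ correspond to $\alpha=\gamma=1$. A delayed gradient in a diffusion equation corresponds to $\alpha=1/2$. Condition (P3) is a quantitative form of exponential stability. Every exponentially stable system lies in some class $\mathcal P$, and a single class can contain all discretizations of a PDDE.

Let $\Sigma_l$ be the set of sums of at most $l$ delays, with repetitions allowed and $0$ included. The *order* $\ell(\sigma)$ of such a sum is the least $l$ with $\sigma\in\Sigma_l$. The additive group generated by the delays is isomorphic to $\mathbb Z^r$. Let $V>0$ be the volume of the convex hull of the images of $0,\tau_1,\dots,\tau_m$ under such an isomorphism.

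By Khovanskii's theorem [11], $\#\Sigma_l$ is for large $l$ a polynomial with leading term $Vl^r$. Hence

$$
\nu(u):=\#\{\sigma:\ell(\sigma)\le u\}=Vu^r+O(1+u^{r-1}),\qquad u\ge0. \tag{4}
$$

For commensurate delays, $V$ is the largest delay divided by the greatest common divisor of the delays. For rationally independent delays, $V=1/m!$.

The next condition is needed only for lower bounds.

**Definition 2.** The delays are *well separated* if, for every $\delta>0$ and all sufficiently large $l$, distinct elements of $\Sigma_l$ differ by at least $l^{1-r-\delta}$.

This always holds when $r=1$. It holds for almost every $(\tau_1,\dots,\tau_m)$ by the Borel–Cantelli lemma. It also holds when all ratios $\tau_i/\tau_j$ are algebraic. Indeed, for a basis $\beta$ of the group, Schmidt's theorem [18] then gives $|k\cdot\beta|\ge c_\delta\|k\|^{1-r-\delta}$ for all nonzero $k\in\mathbb Z^r$ and every $\delta>0$.

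For a word $w=(j_1,\dots,j_k)$ of length $|w|=k\ge0$, define

$$
\tau_w=\tau_{j_1}+\dots+\tau_{j_k},\qquad G_w=C\Phi A_{j_1}\Phi\cdots A_{j_k}\Phi .
$$

**Lemma 3 (Expansion).** Let $0<\theta'<\theta$ and $0<\alpha'<\alpha$. There are $c,\eta>0$ and $R_0\ge1$ such that the following hold for every system in $\mathcal P$.

(a) The function $G$ is analytic, with $\|G(s)\|\le c$, on the strip $|\operatorname{Re}s|\le\eta$.

(b) On $D=\{s:|\arg s|\le\pi/2+\theta',\ |s|\ge R_0\}$, the $G_w$ are analytic and

$$
\sum_{|w|\ge l}\|G_w(s)\|\le c\,|s|^{-\gamma-\alpha'l}\qquad\text{for all }l\ge0. \tag{5}
$$

(c) For real $|\omega|\ge R_0$, we have $G(i\omega)=\sum_we^{-i\omega\tau_w}G_w(i\omega)$.

*Proof.* The distance from $s\in D$ to $M+S_\theta$ is at least $|s|\sin(\theta-\theta')-M$. For large $R_0$, (P1) therefore gives $\|\Phi(s)\|\le c/|s|$ on $D$. The identity

$$
\Phi(s)=\Phi(|s|)\big(I+(|s|-s)\Phi(s)\big)
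$$

and (P2) give, after a further increase of $R_0$,

$$
\|C\Phi(s)\|\le c|s|^{-\gamma},\qquad \sum_j\|A_j\Phi(s)\|\le|s|^{-\alpha'}\le\tfrac12,\qquad s\in D. \tag{6}
$$

Summing a geometric series proves (b). The Neumann series for $\Delta^{-1}=\Phi\,(I-\sum_je^{-s\tau_j}A_j\Phi)^{-1}$ proves (c). It also bounds $C\Delta(i\omega)^{-1}$ and $A_j\Delta(i\omega)^{-1}$ uniformly for $|\omega|\ge R_0$.

For $|\omega|\le R_0$, the matrix $Y=(R_0I-A_0)\Delta(i\omega)^{-1}$ satisfies

$$
Y=I+(R_0-i\omega)\Delta(i\omega)^{-1}+\sum_je^{-i\omega\tau_j}A_j\Phi(R_0)Y .
$$

Thus $\|Y\|\le2(1+2R_0M)$. Since $\Delta(i\omega)^{-1}=\Phi(R_0)Y$, the matrices $C\Delta(i\omega)^{-1}$ and $A_j\Delta(i\omega)^{-1}$ are uniformly bounded for all real $\omega$. Finally,

$$
\Delta(i\omega+\zeta)\Delta(i\omega)^{-1}=I+\zeta\Delta(i\omega)^{-1}-\sum_je^{-i\omega\tau_j}(e^{-\zeta\tau_j}-1)A_j\Delta(i\omega)^{-1}.
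$$

For a uniform $\eta>0$ and $|\zeta|\le\eta$, the right-hand side is within $1/2$ of $I$. Hence $\|G(i\omega+\zeta)\|\le2\|G(i\omega)\|$, which proves (a). ∎

In particular, $\|G\|_2\le c$. Part (c) places all the oscillation at high frequencies in known scalar factors. The matrix factors are analytic in a sector, so they can be approximated on intervals whose length is proportional to the frequency.

## 3. Algorithm

Take $\eta$ and $R_0$ from Lemma 3 with $\theta'=\theta/2$ and $\alpha'=\alpha/2$. The accuracy is controlled by an integer $K\ge4R_0$.

We use panels $J=[\omega_J-h_J,\omega_J+h_J]$ on the positive frequency axis, with local coordinate $x$ given by $s=i(\omega_J+h_Jx)$. On each panel we construct

$$
G_K(i\omega)=\sum_{\sigma\in\Sigma_{l_J}}\sum_{k=0}^{2K-1}e^{-i\omega\sigma}x^kZ_{\sigma,k},\qquad Z_{\sigma,k}\in\mathbb C^{p\times n}. \tag{7}
$$

The dependence of the blocks on $J$ is suppressed. Blocks with indices outside the stated ranges are zero.

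### 3.1. Computing the blocks

*Low frequencies.* Divide $[0,K]$ into $\lceil K/\eta\rceil$ equal panels and set $l_J=0$. Let $Z_{0,k}$ be the Taylor coefficients of $G$ with respect to $x$. Comparing coefficients in $G\Delta=C$ gives

$$
Z_{0,k}\Delta(i\omega_J)=\delta_{k0}C-ih_JZ_{0,k-1}+\sum_{j=1}^me^{-i\omega_J\tau_j}\Big(\sum_{\mu=1}^k\frac{(-ih_J\tau_j)^\mu}{\mu!}Z_{0,k-\mu}\Big)A_j . \tag{8}
$$

*High frequencies.* Starting at $K$, place consecutive panels with $h_J=\frac12\omega_J\sin(\theta/2)$, until the frequency $\exp(2K/(2\gamma-1))$ is covered. Set

$$
l_J=\Big\lceil\frac{2K}{\alpha\log(\omega_J-h_J)}\Big\rceil .
$$

For increasing $\sigma\in\Sigma_{l_J}$ and increasing $k$, solve

$$
Z_{\sigma,k}(i\omega_JI-A_0)=\delta_{\sigma0}\delta_{k0}C-ih_JZ_{\sigma,k-1}+\sum_{j=1}^mZ_{\sigma-\tau_j,k}A_j . \tag{9}
$$

Only the delay-free matrix is factorized on these panels.

### 3.2. The approximation and its error

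Set $G_K=0$ beyond the last panel, and $G_K(-i\omega)=\overline{G_K(i\omega)}$. Let $Z_J$ be the vertical stack of the blocks of panel $J$. Replacing $G$ by $G_K$ in (3) yields

$$
U_K(t)=\operatorname{Re}\sum_JZ_J^*\big(\Gamma_J(t)\otimes I_p\big)Z_J,\qquad
\Gamma_J(t)_{(\sigma,k),(\sigma',k')}=\frac1\pi\int_Jx^{k+k'}e^{i\omega(t+\sigma-\sigma')}d\omega. \tag{10}
$$

These scalar integrals are elementary and do not involve the system matrices. By construction, $U_K(-t)=U_K(t)^T$ and $U_K(0)$ is positive semidefinite.

**Theorem 4 (Grid-independent convergence).** For arbitrary fixed delays and every system in $\mathcal P$,

$$
\sup_{t\in\mathbb R}\|U(t)-U_K(t)\|\le c\,e^{-K}.
$$

The construction uses $O(K)$ factorizations of size $n$ and $O(\psi_r(K))$ solves with $p$ right-hand sides. The rank of $U_K(t)$ is $O(\psi_r(K))$ for every $t$.

*Proof.* On a low panel, the disc $|x|\le2$ is mapped into the strip of Lemma 3(a). Cauchy's estimate bounds the Taylor remainder on the panel by $c\,4^{-K}$. These panels therefore contribute at most $c\sqrt K\,4^{-K}\le ce^{-K}$ to $\|G-G_K\|_2$.

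On a high panel, define $Y_\sigma=0$ for $\sigma\notin\Sigma_{l_J}$, and otherwise

$$
Y_\sigma(s)=\Big(\delta_{\sigma0}C+\sum_jY_{\sigma-\tau_j}(s)A_j\Big)\Phi(s).
$$

Then (9) computes the Taylor coefficients of $Y_\sigma$. By induction, $Y_\sigma$ is the sum of those $G_w$ for which $\tau_w=\sigma$ and every prefix of $w$ has its total delay in $\Sigma_{l_J}$. Each word occurs at most once in these sums, and every word of length at most $l_J$ occurs. By (5), for $\omega\in J$,

$$
\Big\|G(i\omega)-\sum_\sigma e^{-i\omega\sigma}Y_\sigma(i\omega)\Big\|\le c\,\omega^{-\gamma-\alpha l_J/2}\le c\,\omega^{-\gamma}e^{-K}.
$$

On the disc $|x|\le2$ we have $|\arg s-\pi/2|\le\theta/2$ and $|s|\ge\omega_J/4\ge R_0$. Thus (5) gives $\sum_\sigma\|Y_\sigma(s)\|\le c\,\omega_J^{-\gamma}$ there. By Cauchy's integral formula, the norms of the Taylor remainders on $J$ sum to at most $c\,\omega^{-\gamma}4^{-K}$.

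Since $\gamma>1/2$, the high panels contribute at most $ce^{-K}$ to $\|G-G_K\|_2$. So do the frequencies beyond the last panel, where $\|G(i\omega)\|\le c\,\omega^{-\gamma}$. It follows that

$$
\|U(t)-U_K(t)\|\le(\|G\|_2+\|G_K\|_2)\,\|G-G_K\|_2\le ce^{-K}.
$$

There are $O(K)$ panels, each with one factorization. The low panels contain $O(K^2)$ blocks. The logarithms of the left endpoints of the high panels form an arithmetic progression starting at $\log K$. By (4), these panels contain

$$
2K\sum_J\nu(l_J)\le cK\sum_{0\le j\le cK}\Big(1+\frac{K^r}{(\log K+j)^r}\Big)=O(\psi_r(K))
$$

blocks. Each block requires one solve and adds at most $2p$ to the rank in (10). ∎

Accuracy $\varepsilon$ is reached with $K=L+O(1)$. Each solve is accompanied by $m$ products with the $A_j$ and $O(nK)$ further operations. For matrices of fixed bandwidth, the total cost is thus $n$ times a polynomial in $L$.

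## 4. The numerical rank

Let $N(\varepsilon)$ be the largest $\varepsilon$-rank of $U(0)$ over all systems in $\mathcal P$. Define

$$
\kappa=\frac{V}{8\pi\theta\alpha}\quad(r=1),\qquad
\kappa=\frac{V}{2^{r+1}(r^2-1)\,r^{r-1}\,\pi\theta\alpha^r}\quad(r\ge2).
$$

**Theorem 5 (Sharp rank asymptotics).** For arbitrary fixed delays, as $\varepsilon=e^{-L}\to0$,

$$
N(\varepsilon)\le(\kappa+o(1))\,p\,\psi_r(L).
$$

If the delays are well separated, in particular if they are commensurate, then

$$
N(\varepsilon)=(\kappa+o(1))\,p\,\psi_r(L).
$$

The leading term does not depend on $M$. Thus neither the size of the delayed terms nor the stability bound affects it. In the proof we use

$$
\kappa\,\psi_r(L)\sim\frac{V(L/2)^{r+1}}{(r+1)\pi\theta\alpha^r}\int_{r\log L}^Ly^{-r}dy. \tag{11}
$$

### 4.1. Proof of the upper bound

We impose linear conditions on $v\in\mathbb C^n$ that force $v^*U(0)v=\|Gv\|_2^2\le\varepsilon\|v\|^2$. By the Courant–Fischer theorem, the number of conditions bounds the $\varepsilon$-rank.

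Fix $0<\delta<1$, and put $\theta'=(1-\delta)\theta$ and $\alpha'=(1-\delta)\alpha$. Take $\eta,R_0$ from Lemma 3, and take $h$, $X$ and $\beta=2\pi(1-\delta)\theta'/h$ from Lemma 9. For large $L$, set

$$
T=(1+\delta)L/2,\qquad R=(L/\log L)^r,\qquad \Omega=\exp\big(2T/(2\gamma-1)\big).
$$

Let $G_\sigma=\sum_{\tau_w=\sigma}G_w$. By (5),

$$
\|G_\sigma(s)\|\le c|s|^{-\gamma-\alpha'\ell(\sigma)},\qquad s\in D. \tag{12}
$$

The conditions are as follows.

1. Cover $[-R,R]$ by $O(R)$ intervals of length $\eta$. For each midpoint $\omega_0$, require $G(s)v$ to vanish at $i\omega_0$ to order at least $\lceil2T\rceil$.
2. For each $\sigma$ and each $y\in h\mathbb Z\cap[\log R-X,\log\Omega+X]$, require $G_\sigma(s)v$ to vanish at $s=\pm ie^y$ to order at least
$$
\mu_\sigma(y)=\big\lceil\beta^{-1}\big(T-\alpha'\ell(\sigma)(y-2X)\big)_+\big\rceil .
$$

Let $v$ be a unit vector satisfying them. Lemma 3(a) and the Schwarz lemma give $\|G(i\omega)v\|\le c\,4^{-T}\le ce^{-T}$ for $|\omega|\le R$.

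Now let $R\le|\omega|\le\Omega$ and $x=\log|\omega|$. For large $L$, the exponential function maps the rectangle $Q_x$ of Lemma 9 into $D$. By (12), the function $G_\sigma(e^z)v$ is bounded on $Q_x$ by $c\,e^{-(\gamma+\alpha'\ell(\sigma))(x-X)}$. Every node in $Q_x$ has $y-2X\le x-X$. At each of these nodes the function therefore vanishes to order at least

$$
\big\lceil\beta^{-1}\big(T-\alpha'\ell(\sigma)(x-X)\big)_+\big\rceil .
$$

Lemma 9, applied to each component, gives

$$
\|G_\sigma(i\omega)v\|\le c|\omega|^{-\gamma}e^{-T}.
$$

We use this estimate for the $\nu(T)$ sums of order at most $T$. By (5), all the other sums together contribute at most $c|\omega|^{-\gamma-\alpha'T}$. This is at most $c|\omega|^{-\gamma}e^{-T}$ once $\alpha'\log R\ge1$.

For $|\omega|>\Omega$ we use $\|G(i\omega)\|\le c|\omega|^{-\gamma}$. Integrating over the three ranges gives, for large $L$,

$$
\|Gv\|_2^2\le c\,\big(R+\nu(T)^2\big)e^{-(1+\delta)L}\le\varepsilon .
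$$

It remains to count the conditions. Those of the first kind number $O(RL)=o(\psi_r(L))$. By Lemma 8, those of the second kind number

$$
2p\sum_y\sum_\sigma\mu_\sigma(y)\sim\frac{2p}{\beta h}\,\frac{VT^{r+1}}{(r+1)(\alpha')^r}\int_{r\log L}^Ly^{-r}dy
\sim\frac{(1+\delta)^{r+1}}{(1-\delta)^{r+2}}\,\kappa\,p\,\psi_r(L).
$$

Since $\delta$ was arbitrary, the upper bound follows. ∎

### 4.2. Proof of the lower bound

It suffices to treat $p=1$, since a direct sum of $p$ copies multiplies the $\varepsilon$-rank by $p$. We construct a system whose impulse responses are short pulses starting at the times $\sigma$.

*Construction.* Fix $0<\delta<1/2$, and set

$$
T=(1-\delta)L/2,\qquad q_0=\lceil(r+\delta)\log L\rceil,\qquad q_1=\lfloor L/\log L\rfloor .
$$

Let $\phi=\pi/2-\theta$. Let $\chi$ be the number of boundary rays of $S_\theta$, so that $\chi=2$ if $\theta<\pi/2$ and $\chi=1$ otherwise. For integers $l\ge0$ and $q_0\le q\le q_1$, define

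$$
n_{l,q}=\Big\lfloor\frac{(T-\alpha lq)_+}{\chi\pi\theta}\Big\rfloor,\qquad
\Lambda_{l,q}=\Big\{-e^{\,q+j/n_{l,q}\pm i\phi}:\ j\in\mathbb Z,\ \delta\le\frac j{n_{l,q}}\le1-\delta\Big\}, \tag{13}
$$

with $\Lambda_{l,q}=\emptyset$ if $n_{l,q}=0$. For $\lambda\in\Lambda_{l,q}$, put

$$
f_{l,\lambda}(s)=\Big(\frac{e^q}{s+e^q}\Big)^l\frac1{s-\lambda}. \tag{14}
$$

Consider all pairs $(\sigma,\lambda)$ with $\lambda\in\Lambda_{\ell(\sigma),q}$ for some $q$, and let $N$ be their number. All of them have $\ell(\sigma)\le T/(\alpha q_0)=o(L)$. Moreover,

$$
\#\Lambda_{l,q}=(1-2\delta)\frac{(T-\alpha lq)_+}{\pi\theta}+O(1).
$$

Lemma 8 therefore gives

$$
N\sim(1-2\delta)\frac{VT^{r+1}}{(r+1)\pi\theta\alpha^r}\int_{(r+\delta)\log L}^Ly^{-r}dy. \tag{15}
$$

For each $\sigma$, fix a representation $\sigma=\tau_{j_1}+\dots+\tau_{j_l}$ with $l=\ell(\sigma)$. To a pair $(\sigma,\lambda)$ with $\lambda\in\Lambda_{l,q}$, assign the chain

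$$
\dot\xi_l=\lambda\xi_l,\qquad
\dot\xi_{k-1}(t)=-d\,\xi_{k-1}(t)+d^{1-\alpha}\xi_k(t-\tau_{j_k}),\quad k=1,\dots,l, \tag{16}
$$

where $d=e^q$. Take the direct sum of the $N$ chains. The output is $N^{-1/2}$ times the sum of their components $\xi_0$.

Nonreal chains occur in conjugate pairs, so a unitary change of coordinates makes the system real. This change affects neither (P1)–(P3) nor the eigenvalues of $U(0)$. We keep the complex coordinates.

*Membership in $\mathcal P$.* The matrix $A_0$ is diagonal with entries in $S_\theta$, which gives (P1). Each $A_j\Phi(s)$ has at most one nonzero entry in each row and column. That entry has the form $d^{1-\alpha}/(s-\mu)$, with $\mu\in S_\theta$ and $|\mu|\ge d$.

For $\omega>0$ we have $|\omega-\mu|\ge\max(\omega,d)$. Hence $\|A_j\Phi(\omega)\|\le\omega^{-\alpha}$ and $\|C\Phi(\omega)\|\le\omega^{-1}$, which gives (P2).

For $\operatorname{Re}s\ge0$ we have $|s-\mu|\ge d\sin\theta$. Both $\|\Phi(s)\|$ and $\|A_j\Phi(s)\|$ thus tend to zero uniformly as $L\to\infty$. This gives (P3) for large $L$.

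*The Gram matrix.* The entry of $G$ that belongs to the state $\xi_l$ of the chain (16) is

$$
N^{-1/2}e^{-s\sigma}e^{-\alpha lq}f_{l,\lambda}(s).
$$

Let $a=(a_{\sigma,\lambda})$ be a vector supported on these $N$ states. Write $\check f_{l,\lambda}$ for the inverse Laplace transform of $f_{l,\lambda}$, extended by zero to $t<0$. Define

$$
F_\sigma=\sum_q\sum_{\lambda\in\Lambda_{l,q}}a_{\sigma,\lambda}e^{-\alpha lq}\check f_{l,\lambda},\qquad l=\ell(\sigma).
$$

By Parseval's identity,

$$
a^*U(0)a=\frac1N\Big\|\sum_\sigma F_\sigma(\cdot-\sigma)\Big\|_{L^2}^2 . \tag{17}
$$

Since $l$ and $q$ are $o(L)$, Lemma 10 gives $|a_{\sigma,\lambda}|\le e^{T+o(L)}\|F_\sigma\|_{L^2}$. As $N$ grows only polynomially in $L$,

$$
\Big(\sum_\sigma\|F_\sigma\|_{L^2}^2\Big)^{1/2}\ge e^{-T-o(L)}\|a\|. \tag{18}
$$

We next show that different $\sigma$ barely interact. The delays are well separated, so for large $L$ the sums in use differ by at least $\rho=L^{1-r-\delta/2}$.

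Put $b=\frac12e^{q_0}\sin\theta$. All poles in (14) have real part at most $-2b$. The function $\check f_{l,\lambda}$ is the convolution of $e^{\lambda t}$ with $l$ copies of $de^{-dt}$. Young's inequality gives

$$
\|e^{bt}\check f_{l,\lambda}\|_{L^2}\le\Big(\frac d{d-b}\Big)^l(2b)^{-1/2}\le2^L .
$$

Since $b\rho\ge\frac12L^{1+\delta/2}\sin\theta$, we obtain for large $L$

$$
\zeta:=\sum_\sigma\|F_\sigma\|_{L^2(\rho,\infty)}\le\sqrt N\,2^Le^{-b\rho}\|a\|\le e^{-L}\|a\|.
$$

The intervals $[\sigma,\sigma+\rho)$ are disjoint. Hence, by (18),

$$
\Big\|\sum_\sigma F_\sigma(\cdot-\sigma)\Big\|_{L^2}\ge\Big(\sum_\sigma\|F_\sigma\|_{L^2}^2\Big)^{1/2}-2\zeta\ge e^{-T-o(L)}\|a\|. \tag{19}
$$

By (17), $U(0)$ has a principal submatrix of order $N$ whose smallest eigenvalue is at least $e^{-(1-\delta)L-o(L)}>\varepsilon$. Cauchy interlacing gives $N(\varepsilon)\ge N$. Letting first $L\to\infty$ and then $\delta\to0$ in (15), and comparing with (11), completes the proof. ∎

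### 4.3. Consequences

Write $\lambda_k$ for the $k$th largest eigenvalue, with $\lambda_k=0$ for $k>n$.

**Corollary 6.** The following hold for the class $\mathcal P$.

(a) For a single delay, as $k\to\infty$,
$$
\sup_{\mathcal P}\lambda_k(U(0))=\exp\Big(-(1+o(1))\sqrt{\frac{16\pi\theta\alpha\,k}{p\log k}}\Big).
$$

(b) For all delays and every $t$, the $\varepsilon$-rank of $U(t)$ is at most $2N(\varepsilon)$.

(c) Suppose the delays are well separated. Consider any method whose approximation of $U(0)$ after $k$ linear solves has rank $O(k)$. To guarantee error at most $\varepsilon$ on $\mathcal P$, it needs $k\ge c\,\psi_r(L)$ for small $\varepsilon$, with $c>0$.

*Proof.* The supremum in (a) exceeds $\varepsilon$ exactly when $N(\varepsilon)\ge k$. The claim follows by inverting the asymptotics of Theorem 5.

For (b), let $P$ be the orthogonal projector onto the eigenspaces of $U(0)$ with eigenvalues at most $\varepsilon$. By (3) and the Cauchy–Schwarz inequality, $\|PU(t)P\|\le\varepsilon$. The difference $U(t)-PU(t)P$ has rank at most $2N(\varepsilon)$.

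For (c), every matrix within $\varepsilon$ of $U(0)$ has rank at least the $\varepsilon$-rank of $U(0)$. ∎

### 4.4. Delays in the leading term

An equation such as $v_t=v_{xx}+a\,v_{xx}(t-\tau)$ corresponds to the excluded value $\alpha=0$. To treat this case, fix $0<\vartheta<1$. Define $\mathcal P_0$ as in Definition 1, but replace the bound on $A_j\Phi$ by

$$
\sum_j\|A_j\Phi(s)\|\le\vartheta \tag{20}
$$

for all $s$ outside the spectrum of $A_0$ with $|\arg s|\le(\pi+\theta)/2$ and $|s|\ge M$.

**Theorem 7.** On $\mathcal P_0$, use the algorithm with $l_J=\lceil K/\log(1/\vartheta)\rceil$ on the high panels. It then has error $O(e^{-K})$ and uses $O(K^{r+2})$ solves. The largest $\varepsilon$-rank of $U(0)$ in $\mathcal P_0$ is $O(L^{r+2})$. For well separated delays it has exactly the order $L^{r+2}$.

*Proof.* With $\theta'=\theta/2$, the proof of Lemma 3 applies with (20) in place of the second bound in (6). The right-hand side of (5) becomes $c|s|^{-\gamma}\vartheta^l$. The error estimate of Theorem 4 follows with the new $l_J$. There are $O(K)$ panels with $O(K^{r+1})$ blocks each, which proves the upper bounds.

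For the lower bound, use (13) with $\alpha=0$, $\delta=1/4$, $T=L/8$ and $q_1=\lfloor L/4\rfloor$, and keep the formula for $q_0$. Replace the coupling $d^{1-\alpha}$ in (16) by $\vartheta_1d$, where $\vartheta_1=\vartheta\sin(\theta/2)/m$. Retain only the sums with $\ell(\sigma)\le c_1L$, for a constant $0<c_1\le1$. The number of chains then has order $L^{r+2}$.

In the sector of (20) we have $|s-\mu|\ge d\sin(\theta/2)$, so (20) holds. Condition (P3) holds for large $L$, because $\|\Delta(s)^{-1}\|\le\|\Phi(s)\|/(1-\vartheta)$ for $\operatorname{Re}s\ge0$. The remaining conditions are checked as before.

The weights $e^{-\alpha lq}$ become $\vartheta_1^l$. For small enough $c_1$, Lemma 10 gives

$$
|a_{\sigma,\lambda}|\le\vartheta_1^{-l}e^{L/4+c(1+l)}\|F_\sigma\|_{L^2}\le e^{3L/8+O(1)}\|F_\sigma\|_{L^2}.
$$

The estimate of $\zeta$ is unchanged. Thus (18) and (19) hold with $3L/8$ in place of $T$. The smallest eigenvalue of the principal submatrix is at least $e^{-3L/4-o(L)}>\varepsilon$. ∎

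## 5. An example

We combine the delayed gradient feedback of the large example in [8] with a diffusion equation:

$$
v_t(x,y,t)=v_{xx}(x,y,t)+v_{yy}(x,y,t)+f(x,y)\,v_x(x,y,t-\tau)+u(t).
$$

The domain is the unit square, the boundary conditions are homogeneous Dirichlet, and $|f|\le5$. Central differences on any uniform grid give

$$
A_0=I\otimes D_{xx}+D_{yy}\otimes I,\qquad A_1=\operatorname{diag}(F)(I\otimes D_x),
$$

where $F$ contains the grid values of $f$. Let $\|C\|\le1$. Both $\|A_0\|$ and, in general, $\|A_1\|$ are unbounded under refinement.

For a vector $z$, put $a=-z^*(I\otimes D_{xx})z$ and $b=-z^*(D_{yy}\otimes I)z$. Then $a,b\ge8\|z\|^2$. A central difference is the mean of two one-sided differences, so $\|A_1z\|\le5\sqrt a$. Consequently,

$$
\|A_1\Phi(\omega)\|\le5\sup_{\mu>0}\frac{\sqrt\mu}{\omega+\mu}=\frac5{2\sqrt\omega}.
$$

For $\operatorname{Re}s\ge0$ we also have

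$$
\operatorname{Re}z^*\Delta(s)z\ge a+b-5\sqrt{ab/8}\ge\Big(1-\frac5{\sqrt{32}}\Big)(a+b)\ge\|z\|^2 .
$$

All the discretizations therefore lie in $\mathcal P(\pi/2,1/2,1,3)$, whatever the value of $\tau$. For fixed $\tau$, and uniformly over all grids, the $\varepsilon$-rank of $U(0)$ is at most $(1+o(1))\,pL^2\log L/(2\pi^2)$. The algorithm needs $O(L)$ sparse factorizations and $O(L^2\log L)$ solves.

## 6. Concluding remarks and outlook

For the parabolic class, the delay Lyapunov equation can be solved with a number of linear solves that is polylogarithmic in $1/\varepsilon$ and independent of the grid. The proofs also explain the size of the rank. The sum $\sigma$ contributes about $L^2/\ell(\sigma)$ directions, as long as its order is not too large. For one delay these contributions form a harmonic series, which produces the factor $\log L$.

Some assumption like (P1) is needed even without delays. Take $A_0$ normal with widely spaced eigenvalues on the line $\operatorname{Re}s=-1$, and a unit vector $C$ with equal weight on all modes. Then $U(0)$ is close to $I/(2n)$, so the $\varepsilon$-rank can have order $1/\varepsilon$. In particular, our uniform bounds do not cover the weakly damped wave equation of [8].

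The lower bounds concern the worst case in the class, and a particular PDDE may have smaller rank. We have not determined the rank for delays that are not well separated. Finally, the analysis assumes exact arithmetic, and we report no numerical experiments. An implementation should choose panels and degrees adaptively and compress the factors in (10).

## Appendix. Technical bounds

**Lemma 8.** Fix $a,b,h,r'>0$, and let $T=bL$. Let $y$ run through an arithmetic progression of step $h$, with first term $(r'+o(1))\log L$ and last term between $L/(2\log L)$ and $O(L)$. Then

$$
h\sum_y\sum_\sigma\big(T-a\ell(\sigma)y\big)_+\sim\frac{VT^{r+1}}{(r+1)a^r}\int_{r'\log L}^Ly^{-r}dy .
$$

The number of nonzero terms is $o(\psi_r(L))$.

*Proof.* By (4),

$$
\sum_\sigma\big(T-a\ell(\sigma)y\big)_+=ay\int_0^{T/(ay)}\nu(u)\,du=\frac{VT^{r+1}}{(r+1)(ay)^r}+O\big(L+L^ry^{1-r}\big).
$$

The error terms sum to $O(L^2)$ if $r=1$, and to $O(L^r\log L)$ if $r\ge2$. Both are $o(\psi_r(L))$.

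The sum $h\sum_yy^{-r}$ and the stated integral are both asymptotic to $\log L$ if $r=1$, and to $(r'\log L)^{1-r}/(r-1)$ otherwise. The number of nonzero terms is at most $\sum_y\nu(T/(ay))=O(\psi_r(L)/L)$. ∎

**Lemma 9.** Let $0<\delta<1$ and $0<\theta'<\pi/2$. Put

$$
h=\min\Big(1,\frac{\delta\pi\theta'}{\log16}\Big),\qquad X=1+\pi\sqrt{2/\delta},\qquad\beta=\frac{2\pi(1-\delta)\theta'}h .
$$

For real $x$, let $Q_x=\{z:|\operatorname{Re}z-x|\le X,\ |\operatorname{Im}z|\le\pi/2+\theta'\}$. Suppose that $f$ is analytic on $Q_x$ and vanishes to order at least $\mu\in\mathbb N_0$ at every node $jh\pm i\pi/2$, $j\in\mathbb Z$, in $Q_x$. Then

$$
|f(x\pm i\pi/2)|\le e^{-\beta\mu}\max_{Q_x}|f| .
$$

*Proof.* Move each vertical side inwards by at most $h$, so that its abscissa lies in $h(\mathbb Z+\frac12)$. The function

$$
S(z)=\sin\frac{\pi(z-i\pi/2)}h\,\sin\frac{\pi(z+i\pi/2)}h
$$

has simple zeros at the nodes and no other zeros. From $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$ we obtain three bounds:

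* $|S|\ge\frac1{16}e^{(\pi^2+2\pi\theta')/h}$ on the horizontal sides;
* $|S|\ge\frac14e^{\pi^2/h}$ on the vertical sides;
* $|S(x\pm i\pi/2)|\le e^{\pi^2/h}$.

Let $E(z)=\exp\big(\delta\theta'(z-x)^2/(\pi h)\big)$. Then $|E|\ge e^{-\delta\pi\theta'/h}$ on the horizontal sides, and $|E|\ge e^{(2-\delta)\pi\theta'/h}$ on the vertical sides. Also $|E(x\pm i\pi/2)|\le1$.

By the choice of $h$, we have $|SE|\ge e^{\pi^2/h+\beta}$ on the whole boundary. The maximum principle for the analytic function $f/(SE)^\mu$ gives the claim. ∎

**Lemma 10.** Let $0\le\alpha\le1$, $0<\delta<1/2$ and $T>0$. Let $l\ge0$ and $0\le q_0\le q_1$ be integers. With the notation of (13) and (14), let

$$
f=\sum_{q=q_0}^{q_1}\sum_{\lambda\in\Lambda_{l,q}}b_\lambda f_{l,\lambda}.
$$

There is a constant $c$, depending only on $\delta$ and $\theta$, such that for every $\lambda\in\Lambda_{l,q}$,

$$
|b_\lambda|\le\exp\big(T-\alpha lq+q/2+c(1+l)\big)\,\|f\|_2 .
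$$

*Proof.* Write $|\lambda|=e^y$ and $d=e^q$. Form the Blaschke product

$$
\mathcal B(s)=\prod_\mu\frac{s-\mu}{s+\bar\mu}.
$$

Here $\mu$ runs over all nodes in $\bigcup_{q'}\Lambda_{l,q'}$ other than $\lambda$. It also runs over the points $-e^{q'}$, $q_0\le q'\le q_1$, each repeated $l$ times.

On the imaginary axis, $|\mathcal B|=1$. The function $f(s)\mathcal B(s)/(s+\bar\lambda)$ is $O(|s|^{-2})$ at infinity, and its only possible singularity in the closed left half-plane is a simple pole at $\lambda$. The residue theorem and the Cauchy–Schwarz inequality give

$$
|b_\lambda|\,\Big|\frac d{\lambda+d}\Big|^l\,\frac{|\mathcal B(\lambda)|}{2|\operatorname{Re}\lambda|}\le\frac{\|f\|_2}{\sqrt{2|\operatorname{Re}\lambda|}} .
$$

We have $|\lambda+d|\le4d$ and $|\lambda|\le e^{q+1}$. It therefore suffices to prove

$$
-\log|\mathcal B(\lambda)|=\sum_\mu\log\Big|\frac{\lambda+\bar\mu}{\lambda-\mu}\Big|\le T-\alpha lq+c(1+l). \tag{21}
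$$

The points $-e^{q'}$ contribute at most $l\sum_{q'\in\mathbb Z}\log\coth(|y-q'|/2)$. This is at most $cl$, since $y$ has distance at least $\delta$ from the integers. If $\chi=2$, the point $\bar\lambda$ contributes the constant $-\log\sin\phi$.

The $\chi$ nodes of modulus $e^{y'}$, with $y'\ne y$, together contribute $g(y'-y)$, where

$$
g(u)=\frac12\log\frac{\cosh u-\cos2\theta}{\cosh u-1}+\frac12\log\frac{\cosh u+1}{\cosh u+\cos2\theta}.
$$

The second term is omitted when $\chi=1$. The function $g$ is positive and even, decreases in $|u|$, and decays exponentially.

For $0\le a\le\pi$,

$$
\int_{\mathbb R}\log\frac{\cosh u-\cos a}{\cosh u-1}\,du=a(2\pi-a),
$$

because both sides vanish at $a=0$ and have derivative $2(\pi-a)$. The two terms of $g$ thus have integrals $2\theta(\pi-\theta)$ and $2\theta^2$. For either value of $\chi$, it follows that $\int_{\mathbb R}g=\chi\pi\theta$.

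Consider a node with $y'\in(q',q'+1)$ and $y'\neq y$. By monotonicity, $g(y'-y)$ is at most the mean of $g(\cdot-y)$ over the interval of length $1/n_{l,q'}$ that adjoins $y'$ on the side facing $y$. These intervals lie in $[q',q'+1]$ and have disjoint interiors. The total contribution of these nodes is therefore at most

$$
\sum_{q'}n_{l,q'}\int_{q'}^{q'+1}g(u-y)\,du .
$$

Since $\Lambda_{l,q}$ is nonempty, $T-\alpha lq>0$. For $u\in[q',q'+1]$ we then have

$$
\chi\pi\theta\,n_{l,q'}\le T-\alpha lq+l\,|q'-q|\le T-\alpha lq+l\,(1+|u-y|).
$$

As $\int_{\mathbb R}(1+|u|)g(u)\,du<\infty$, the last sum is at most $T-\alpha lq+cl$. This proves (21). ∎
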